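# Testing for overlapping domains in the varying coefficient model via multiscale local polynomial regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In a varying coefficient model, the domain of a predictor is the set where its coefficient function is nonzero. We ask whether $k$ given predictors ever act together, that is, whether their domains have a common point. Suppose that the number of predictors is fixed, the design is regular, the errors are Gaussian, and the coefficients lie in a known Hölder ball of order $\beta>1/4$. We show that the minimax $L_2$ separation rate is $n^{-2k\beta/(4k\beta+2k-1)}$, with no logarithmic factor. This is polynomially faster than the estimation rate. Domains can be shown to intersect at signal levels where, in the worst case, no point of any domain can be located. The result extends to every hypothesis that forbids certain combinations of active predictors. The optimal test uses products of local polynomial fits at different scales, and it allows heteroscedastic sub-Gaussian errors.

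**Keywords:** Composite null hypothesis; Domain selection; Hyperbolic cross; Minimax separation rate

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani, 1993) lets the effects of $p$ predictors change with an index $U\in[0,1]$. The observations satisfy
$$Y_i=\mathbf x_i^\top\mathbf a(U_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\mathbf a=(a_1,\dots,a_p)^\top$ is an unknown smooth function. The *domain* of predictor $j$ is $D_j=\{u:a_j(u)\ne0\}$.

Kong, Bondell and Wu (2015) estimate the domains by penalizing local polynomial coefficients in groups. Related work on local sparsity includes Wang and Kai (2015), Fontaine et al. (2026) and Bodelet et al. (2026). The examples of Kong, Bondell and Wu raise a question about how the domains are placed relative to one another. The two domains in their bivariate simulation are disjoint. In their Boston housing analysis, the fitted effect of pollution vanishes for $U<2.6$ and that of the tax rate vanishes for $2.6<U<4$. The fit thus suggests that the two never act together below $U=4$. How well can such a statement be tested?

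For a set $S$ of $k\ge1$ predictors, define the *overlap*
$$\omega_S(\mathbf a)=\Big\{\int_0^1\min_{j\in S}a_j(u)^2\,du\Big\}^{1/2}.$$
For continuous $\mathbf a$, it is zero exactly when $\bigcap_{j\in S}D_j=\emptyset$. It is also the $L_2$ distance from $\mathbf a$ to the measurable functions with that property. We study
$$H_0:\ \omega_S(\mathbf a)=0\qquad\text{against}\qquad H_1:\ \omega_S(\mathbf a)\ge\rho.\tag{2}$$

Three groups of results are related to (2). The first concerns smooth functions. For $k=1$ the problem is signal detection, and the rate under smoothness $\beta$ is $n^{-2\beta/(4\beta+1)}$ (Ingster, 1993; see Fan, Zhang and Zhang, 2001, for model (1)). For $k\ge2$, inserting an optimal estimator into $\omega_S$ gives the rate $n^{-\beta/(2\beta+1)}$, and we know of no better bound in the literature. For some large null hypotheses, such as positivity, the estimation rate is optimal up to logarithms (Juditsky and Nemirovski, 2002). Reiss and Winkelmann (2023) test a different pointwise algebraic constraint, the rank of a time-varying covariance matrix.

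The second group concerns sequences. The closest work is Cai and Tan (2015), who detect simultaneous signals in two sparse Gaussian sequences through products of debiased squares. Benjamini and Heller (2008) and Liu and Lin (2026) test a separate composite hypothesis at each location. In these settings the locations are given. In (2), disjoint domains can interlace at arbitrarily fine scales, so smoothing creates overlap where there is none.

The third group supplies tools. Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999) and, for testing sparsity, by Carpentier and Verzelen (2019). Truncated multiscale expansions of polynomial functionals go back to Kerkyacharian and Picard (1996) and Robins et al. (2008).

We prove that, for fixed $p$, a regular design, Gaussian errors and a known Hölder ball with $\beta>1/4$, the minimax rate in (2) is
$$\rho_{n,k}=n^{-2k\beta/(4k\beta+2k-1)}.$$
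The new cases are $k\ge2$. The same exponent appears in Lepski, Nemirovski and Spokoiny (1999) for estimating the $L_{2k}$ norm of one function. Here the separation is in $L_2$, and the coefficients need not be small under either hypothesis. The main work is to keep large coefficients from inflating the bias and variance contributed by small ones.

Section 2 introduces the local estimates, and Section 3 defines the test. Section 4 states the results, Section 5 gives examples, and Section 6 lists open questions. The proofs are in the Appendix.

## 2. Local polynomial estimates at several scales

Let $d=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of all $\mathbf a$ whose components have derivatives of orders $0,\dots,d$ bounded by $L$ and satisfy
$$|a_j^{(d)}(u)-a_j^{(d)}(v)|\le L|u-v|^{\beta-d}.$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and we relabel so that $S=\{1,\dots,k\}$.

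Split the sample into folds $F_0,\dots,F_{2p}$. Divide $[0,1]$ into $N=\lceil n^{1/(2\beta+1)}\rceil$ equal *windows*. Divide each window into equal *bins* with length between $b_n$ and $2b_n$, where $b_n=(\log n)^3/n$. On each bin, regress $Y$ on $\mathbf x$ by least squares using fold $F_r$. This gives a step function $\tilde{\mathbf a}^{r}$. As in the two-step method of Fan and Zhang (2000), these raw estimates are smoothed afterwards.

On window $w\in\{1,\dots,N\}$, rescale by
$$f_j(t)=N^\beta a_j\Big(\frac{w-1+t}{N}\Big),\qquad \tilde f_j^{\,r}(t)=N^\beta\tilde a_j^{\,r}\Big(\frac{w-1+t}{N}\Big),\qquad 0\le t<1.$$
We usually suppress $w$. The Hölder constant of $f_j^{(d)}$ is still at most $L$, and the noise level is now of order one. The function $f_j$ itself may be very large.

Let $P_l$ be the orthogonal projection onto functions that are polynomials of degree at most $d$ on each dyadic interval of length $2^{-l}$. Put $Q_0=P_0$ and $Q_l=P_l-P_{l-1}$ for $l\ge1$. We measure the local size of coefficient $j$ by
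$$M_j=1+\|P_0f_j\|,\qquad \hat M_j=1+\|P_0\tilde f_j^{\,0}\|.$$
For $d=1$, the norm $\|P_0f_j\|$ combines level and slope, as does the group penalty of Kong, Bondell and Wu (2015). Write $M=\prod_{j\le k}M_j$ and $\hat M=\prod_{j\le k}\hat M_j$.

### 2.1. Choosing the resolution

Let $J=2^q$ be the largest power of two with $J^{4k\beta+2k-1}\le N$. Then
$$(NJ)^{-\beta}\asymp\rho_{n,k}.\tag{3}$$
In rescaled units, we must therefore detect an overlap of order $J^{-\beta}$.

## 3. The overlap test

The null hypothesis says that $g=\prod_{j\le k}f_j$ vanishes on every window. Under the alternative, $g$ may be as small as $J^{-k\beta}$, so we need an estimator of $g$ with bias of that order.

Multiplying the fits at resolution $J$ does not achieve this. For example, take $d=0$, $k=3$ and $f_1=1$. On each dyadic interval of length $1/J$, let $f_2$ and $f_3$ be positive bumps of height $cJ^{-\beta}$, supported on the left and right halves respectively. Then $g=0$, but $\prod_jP_qf_j\asymp J^{-2\beta}\gg J^{-3\beta}$.

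The remedy is to resolve some factors more finely when others enter at a coarse scale. For $\mathbf l\in\{0,1,\dots\}^k$, write $|\mathbf l|_1=\sum_jl_j$ and $|\mathbf l|_\infty=\max_jl_j$. Define
$$\Lambda=\Big\{\mathbf l:\ |\mathbf l|_1\le kq+\tfrac12(|\mathbf l|_\infty-q)\Big\}.$$
This is a tilted hyperbolic cross, and the tilt removes the logarithmic factors. Every $\mathbf l\in\Lambda$ has $|\mathbf l|_\infty\le(2k-1)q$, so $|\Lambda|=O((\log n)^k)$.

### 3.1. Algorithm

Let $P^*$ be the orthogonal projection onto piecewise polynomials of degree at most $kd$ on the dyadic intervals of length $1/J$. For $k\ge2$, compute on each window
$$\hat g=\sum_{\mathbf l\in\Lambda}\prod_{j=1}^kQ_{l_j}\tilde f_j^{\,j},\qquad \hat g'=\sum_{\mathbf l\in\Lambda}\prod_{j=1}^kQ_{l_j}\tilde f_j^{\,k+j},\qquad T_w=\frac{\langle P^*\hat g,P^*\hat g'\rangle}{\hat M^2}.$$
Each of the $2k$ factors uses its own fold. Put $T=N^{-1}\sum_wT_w$. The test $\psi_S$ rejects if
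$$T>\lambda J^{-2k\beta},\qquad\text{or if}\quad\min_{j\le k}\hat M_j>\log n\ \text{ on some window}.\tag{4}$$
For $k=1$, omit the denominator of $T_w$ and the second clause of (4). This gives the classical quadratic test.

### 3.2. The critical value

The constant $\lambda$ comes from Chebyshev's inequality. It depends only on the level, on $p$, and on the constants in the conditions below. The error variances do not have to be estimated.

## 4. Asymptotic properties

We keep $p$ fixed and work conditionally on the design.

**Conditions (A)**

(A1) $\mathbf a\in\mathcal H(\beta,L)$ with $\beta>1/4$.

(A2) The errors are independent and centered, with $Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

(A3) For every fold $F_r$ and every interval $I\subset[0,1]$ with $|I|\ge b_n$, the eigenvalues of $\sum_{i\in F_r,\,U_i\in I}\mathbf x_i\mathbf x_i^\top$ lie in $[\kappa^{-1}n|I|,\ \kappa n|I|]$.

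By *Gaussian errors* we mean independent $N(0,\sigma^2)$ errors with $\sigma>0$.

Condition (A3) allows correlated predictors and requires no smoothness of the design. Suppose that the observations are independent, and that the $U_i$ are equally spaced or have a common density bounded away from zero and infinity. Suppose also that $\mathbf x$ given $U$ is uniformly sub-Gaussian, with $E(\mathbf x\mathbf x^\top\mid U)$ uniformly positive definite. If the folds are assigned cyclically, then (A3) holds with probability tending to one. To see this, apply Bernstein's inequality to each matrix entry on a grid of mesh about $b_n/4$, and bracket $I$ by unions of grid intervals. The results below then also hold unconditionally.

**Theorem 1.** *Assume (A1)–(A3) and let $\alpha\in(0,1)$. There are $\lambda$, $C$ and $n_0$, depending only on $(\alpha,\beta,L,\sigma,\kappa,p)$, such that for $n\ge n_0$,*
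$$\sup_{\omega_S(\mathbf a)=0}E_{\mathbf a}\psi_S\le\alpha,\qquad \sup_{\omega_S(\mathbf a)\ge C\rho_{n,k}}E_{\mathbf a}(1-\psi_S)\le\alpha.$$

Here and in Theorems 2 and 3, $\mathbf a$ ranges over $\mathcal H(\beta,L)$.

**Theorem 2.** *Assume (A1), (A3) and Gaussian errors. For each $\alpha\in(0,1)$ there is $c>0$ such that, for large $n$, every test $\psi$ satisfies*
$$\sup_{\omega_S(\mathbf a)=0}E_{\mathbf a}\psi+\sup_{\omega_S(\mathbf a)\ge c\rho_{n,k}}E_{\mathbf a}(1-\psi)\ge1-\alpha.$$
*This remains true if the coefficients outside $S$ are known to vanish.*

We summarize such a pair of bounds by saying that the minimax separation rate is $\rho_{n,k}$.

More generally, let $\Delta$ be a family of subsets of $\{1,\dots,p\}$ that is closed under taking subsets, contains $\emptyset$, and omits at least one set. Consider the hypothesis
$$H_\Delta:\quad\{j:a_j(u)\ne0\}\in\Delta\quad\text{for all }u.$$
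Let $V_\Delta\subset\mathbb R^p$ be the set of vectors whose support belongs to $\Delta$. We measure separation by $\{\int\operatorname{dist}(\mathbf a(u),V_\Delta)^2du\}^{1/2}$.

**Corollary 1.** *Under the assumptions of Theorem 2, the minimax separation rate for $H_\Delta$ is $\rho_{n,k(\Delta)}$. Here $k(\Delta)$ is the largest size of an inclusion-minimal set outside $\Delta$.*

The next result shows that an optimal test cannot work by exhibiting a common point of the domains.

**Theorem 3.** *Under the assumptions of Theorem 2, let $r_n=o\{(n\log n)^{-\beta/(2\beta+1)}\}$. Then every estimator $\hat u_n\in[0,1]$ satisfies*
$$\inf_{\omega_S(\mathbf a)\ge r_n}P_{\mathbf a}\Big(\hat u_n\in\bigcup_{j=1}^pD_j\Big)\to0.$$

Since $\rho_{n,k}$ is polynomially smaller than $(n\log n)^{-\beta/(2\beta+1)}$, Theorems 1 and 3 apply together over a polynomial range of signal sizes.

For $k=1$, unknown smoothness costs only an iterated logarithm in the white noise model (Spokoiny, 1996). For $k\ge2$ it can cost a power of $n$.

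**Theorem 4.** *Assume (A3) and Gaussian errors, and let $k\ge2$ and $s>1/4$. For each $\alpha\in(0,1)$ there is $\gamma>0$ with the following property. Let $\mathbf a^0$ be the constant function with $a_j^0=\gamma n^{-2s/(4s+1)}$ for $j\in S$ and $a_j^0=0$ otherwise. For large $n$, every test satisfies*
$$\sup_{\mathbf a\in\mathcal H(s,L),\ \omega_S(\mathbf a)=0}E_{\mathbf a}\psi+E_{\mathbf a^0}(1-\psi)\ge1-\alpha.$$

For large $n$, the function $\mathbf a^0$ lies in every $\mathcal H(\beta,L)$. Hence a test that is valid over $\mathcal H(s,L)$ cannot attain the rate for smoothness $\beta$ when $\beta>(2-1/k)s$. A similar obstruction limits adaptive confidence balls (Robins and van der Vaart, 2006).

## 5. Examples

### 5.1. Example 1

Consider the hypothesis that all $p\ge2$ domains are pairwise disjoint. The minimal forbidden sets are pairs, so the rate is $n^{-4\beta/(8\beta+3)}$. The same rate holds when any nonempty list of pairs is forbidden.

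### 5.2. Example 2

Consider the hypothesis that at most $m<p$ predictors are active at each $u$, where the active set may change with $u$. This is the usual assumption of local sparsity, and $k(\Delta)=m+1$. For $\beta=2$, the setting of local linear fitting, the rates are as follows.

| Problem | Rate |
|---|---|
| Test that no predictor is active | $n^{-4/9}$ |
| Test that at most one is active at each $u$ | $n^{-8/19}$ |
| Test that at most two are active at each $u$ | $n^{-12/29}$ |
| Estimate $\mathbf a$ | $n^{-2/5}$ |

## 6. Conclusion and discussion

Under a common known smoothness $\beta>1/4$, we have found the exact rate at which the intersections of the domains can be tested. The results are asymptotic. We have not optimized the critical value or studied the test numerically. We leave open the cases of $\beta\le1/4$ and of coefficients with unequal smoothness, as well as adaptation over the range $s<\beta\le(2-1/k)s$.

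## Appendix A. Lemmas

The lemmas assume (A1)–(A3) and large $n$, and their bounds are uniform over windows. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $\mathbf a$ or the window.

**Lemma 1.** *We have $\tilde f_j^{\,r}=f_j+e_j^r+Z_j^r$, where $e_j^r$ is nonrandom and $\|e_j^r\|_\infty\le n^{-c}J^{-k\beta}$. For each $\phi\in L_2[0,1]$, the variable $\langle\phi,Z_j^r\rangle$ is centered and sub-Gaussian with variance proxy $C\|\phi\|^2$. The vectors $(Z_j^r)_j$ are independent across folds and windows.*

**Lemma 2.** *For $k\ge2$,*
$$\sum_{\mathbf l\notin\Lambda}2^{-\beta|\mathbf l|_1}\le CJ^{-k\beta},\qquad \sum_{\mathbf l\in\Lambda}2^{(|\mathbf l|_1-|\mathbf l|_\infty)/2}\le CJ^{(k-1)/2}.$$

**Lemma 3.** *For $k\ge2$ and $\phi\in L_2[0,1]$,*
$$\|E\hat g-g\|_\infty\le CMJ^{-k\beta},\qquad E\langle\phi,\hat g\rangle^2\le CM^2J^{k-1}\|\phi\|^2.$$
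*The same bounds hold for $\hat g'$.*

The last lemma shows that neither the projection $P^*$ nor the division by $M$ can hide an overlap, even near a zero of a large coefficient.

**Lemma 4.** *Let $m(t)=\min_{j\le k}|f_j(t)|$.*

*(i) If $m\equiv0$, then $\min_{j\le k}M_j\le C$.*

*(ii) In general,*
$$\frac{\|P^*g\|^2}{M^2}\ge c\int_0^1(m\wedge1)^{2k}\,dt-CJ^{-2k\beta}.$$

## Appendix B. Proofs of the lemmas

Scaling and the equivalence of norms on polynomials show that $P_l$ is bounded on $L_\infty$, uniformly in $l$. They also show that its kernel satisfies $\int P_l(t,t')^2dt'\le C2^l$. Taylor's theorem then gives
$$\|f_j-P_lf_j\|_\infty\le C2^{-l\beta},\qquad \|Q_lf_j\|_\infty\le CM_j2^{-l\beta},\qquad \|f_j\|_\infty\le CM_j.\tag{B.1}$$

**Proof of Lemma 1.** Let $G$ be the Gram matrix of fold $r$ on a bin $B$. For $u\in B$,
$$\tilde{\mathbf a}^r(u)-\mathbf a(u)=G^{-1}\sum_i\mathbf x_i\mathbf x_i^\top\{\mathbf a(U_i)-\mathbf a(u)\}+G^{-1}\sum_i\mathbf x_i\varepsilon_i,$$
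where the sums run over that fold and bin. By (A3), the first term has norm at most $C\|G^{-1}\|_{\rm op}\operatorname{tr}(G)\,b_n^{\beta\wedge1}\le Cb_n^{\beta\wedge1}$.

Since $J^k\le N^{1/(4\beta+1)}$, we have $(NJ^k)^\beta\le Cn^{2\beta/(4\beta+1)}$. Also $2\beta/(4\beta+1)<\beta\wedge1$, because $\beta>1/4$. The bound on $e_j^r$ follows.

Each coordinate of the second term is sub-Gaussian with variance proxy $C/(n|B|)$, and different bins and folds are independent. The rescaled bin $B'$ has length $N|B|$. So $\langle\phi,Z_j^r\rangle$ has variance proxy at most
$$CN^{2\beta}\sum_B\frac{(\int_{B'}\phi)^2}{n|B|}\le\frac{CN^{2\beta+1}}{n}\|\phi\|^2\le C\|\phi\|^2.\qquad\square$$

**Proof of Lemma 2.** Put $y=|\mathbf l|_\infty-q$ and $v=\sum_j(|\mathbf l|_\infty-l_j)\ge0$. Then $|\mathbf l|_1=kq+ky-v$, and
$$\mathbf l\in\Lambda\iff v\ge(k-\tfrac12)y.$$

If $\mathbf l\notin\Lambda$, then $y\ge1$, $v<ky$ and $|\mathbf l|_1>kq+y/2$. There are at most $(1+ky)^k$ such indices for each $y$. The first sum is therefore at most
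$$J^{-k\beta}\sum_{y\ge1}(1+ky)^k2^{-\beta y/2}\le CJ^{-k\beta}.$$

In the second sum, each term equals $J^{(k-1)/2}2^{\{(k-1)y-v\}/2}$, and at most $(1+v)^k$ indices share a pair $(y,v)$. The resulting series over $y\le0$ and $v\ge0$ converges because $k\ge2$. For $y\ge1$, membership in $\Lambda$ gives $y\le v$ and $(k-1)y-v\le-v/(2k-1)$. These terms contribute at most
$$J^{(k-1)/2}\sum_{v\ge1}v(1+v)^k2^{-v/(4k-2)}\le CJ^{(k-1)/2}.\qquad\square$$

**Proof of Lemma 3.** By (B.1), $g=\sum_{\mathbf l}\prod_jQ_{l_j}f_j$, and the series converges absolutely and uniformly. By Lemma 2, the terms outside $\Lambda$ contribute at most $CMJ^{-k\beta}$. Independence of the folds gives
$$E\hat g=\sum_{\mathbf l\in\Lambda}\prod_jQ_{l_j}(f_j+e_j^j).$$
Removing the $e_j^j$ changes this by at most $C|\Lambda|Mn^{-c}J^{-k\beta}$. This proves the bias bound.

Fix $\mathbf l$ and put $V_j=Q_{l_j}\tilde f_j^{\,j}$. These functions are independent. By Lemma 1, (B.1) and the kernel bound,
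$$EV_j(t)^2\le CM_j^22^{l_j},\qquad E\langle\phi,V_j\rangle^2\le CM_j^2\|\phi\|^2.$$
Choose $j_*$ with $l_{j_*}=|\mathbf l|_\infty$. Conditioning on the other factors gives
$$E\Big\langle\phi,\prod_jV_j\Big\rangle^2\le CM_{j_*}^2\int\phi(t)^2\prod_{j\ne j_*}EV_j(t)^2\,dt\le CM^22^{|\mathbf l|_1-|\mathbf l|_\infty}\|\phi\|^2.$$
Minkowski's inequality and Lemma 2 complete the proof. $\square$

**Proof of Lemma 4.** (i) Some $f_j$ vanishes on a set of measure at least $1/k$. This set contains $d+1$ points with mutual distances at least $c$. By (B.1), $|P_0f_j|\le C$ at these points. Lagrange interpolation gives $\|P_0f_j\|\le C$.

(ii) Let $\theta\in(0,1)$ be a constant chosen below, and put $A=\{t:m(t)\wedge1\ge J^{-\beta}/\theta\}$. Fix $t\in A$ and write $z=m(t)\wedge1$. Let $I=I_t$ be the longest half-open dyadic interval that contains $t$ and whose length $\tau$ satisfies $\tau^\beta\le\theta z$. Then
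$$\tau\ge1/J,\qquad 2^{-\beta}\theta z<\tau^\beta\le\theta z.\tag{B.2}$$

Let $R_j$ be the Taylor polynomial of $f_j$ at $t$ of degree $d$, and put $s_j=\sup_I|R_j|\ge z$. On $I$ we have $|f_j-R_j|\le L\tau^\beta\le L\theta s_j$. Hence
$$\Big|g-\prod_jR_j\Big|\le C_0\theta\prod_js_j\quad\text{on }I,$$
with $C_0$ independent of $\theta$. A product of nonzero polynomials is nonzero, so compactness and scaling give
$$\Big\|\prod_jR_j\Big\|_{L_2(I)}\ge c_0\tau^{1/2}\prod_js_j,$$
with $c_0$ depending only on $k$ and $d$.

Because $\tau\ge1/J$, the projection $P^*$ commutes with multiplication by $1_I$ and fixes $1_I\prod_jR_j$. Taking $\theta\le c_0/(2C_0)$ yields
$$\|P^*g\|_{L_2(I)}\ge\tfrac12c_0\tau^{1/2}\prod_js_j.\tag{B.3}$$

Next, a polynomial of degree $d$ satisfies $\sup_{[0,1]}|R_j|\le C\tau^{-d}s_j$. By (B.2), $\tau^{-d}\le\tau^{-\beta}\le C/z$. Since $s_j/z\ge1$, it follows that
$$M_j\le1+L+\sup_{[0,1]}|R_j|\le Cs_j/z.$$
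Together with (B.3), this gives
$$M^{-2}\|P^*g\|^2_{L_2(I)}\ge c\tau z^{2k}\ge c\tau^{1+2k\beta}.\tag{B.4}$$

The maximal members of the finite family $\{I_t:t\in A\}$ are disjoint and cover $A$. Let $I$ be one of them, with length $\tau$. If $t'\in A\cap I$, then $I_{t'}\subset I$, so (B.2) gives $m(t')\wedge1\le C\tau^\beta$. Thus
$$\int_{A\cap I}(m\wedge1)^{2k}\le C\tau^{1+2k\beta}.$$
Now sum (B.4) over the maximal intervals. The complement of $A$ contributes at most $CJ^{-2k\beta}$ to the integral, which proves (ii). $\square$

## Appendix C. Proofs of the theorems and corollary

**Proof of Theorem 1.** First let $k\ge2$.

*The weights.* On each window put $\zeta=\max_{j\le k}\|P_0(e_j^0+Z_j^0)\|$. Lemma 1 gives $P(\zeta>y)\le Ce^{-cy^2}$. Since $|\hat M_j-M_j|\le\zeta$ and both quantities are at least one,
$$(1+\zeta)^{-1}\le M_j/\hat M_j\le1+\zeta.$$
So $W=M^2/\hat M^2$ satisfies $c\le EW\le C$ and $EW^2\le C$. The event $\mathcal E$ that $\zeta\le\frac12\log n$ on all windows has probability tending to one, uniformly in $\mathbf a$.

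*The variance.* The quantities $W$, $\hat g$ and $\hat g'$ are independent. Apply Lemma 3 to $\hat g$ conditionally on $\hat g'$. Then apply it to $\hat g'$ along an orthonormal basis of the range of $P^*$, which has dimension $(kd+1)J$. This gives
$$E\langle P^*\hat g,P^*\hat g'\rangle^2\le CM^2J^{k-1}E\|P^*\hat g'\|^2\le CM^4J^{2k-1}.$$
The windows are independent, so
$$\operatorname{Var}T\le CJ^{2k-1}/N\le CJ^{-4k\beta}.\tag{C.1}$$

*The mean.* We have $ET_w=(EW)M^{-2}\langle P^*E\hat g,P^*E\hat g'\rangle$. Under the null, $g=0$, and Lemma 3 gives $|ET|\le CJ^{-2k\beta}$. In general, Lemmas 3 and 4(ii) give
$$ET\ge c\Phi-CJ^{-2k\beta},\qquad \Phi=\frac1N\sum_w\int_0^1(m\wedge1)^{2k}.\tag{C.2}$$

*The level.* By (C.1) and Chebyshev's inequality, the first clause of (4) has null probability at most $\alpha/2$ for a large enough $\lambda$. By Lemma 4(i), the second clause cannot hold on $\mathcal E$ when $n$ is large.

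*The power.* If $\min_jM_j>2\log n$ on some window, then the second clause holds on $\mathcal E$. Otherwise, (B.1) gives $m\le C\log n$ on all windows. Splitting according to whether $m\le1$ and using Jensen's inequality, we obtain
$$N^{2\beta}\omega_S^2=\frac1N\sum_w\int_0^1m^2\le\Phi^{1/k}+C(\log n)^2\Phi.\tag{C.3}$$
By (C.1) and (C.2), there is a constant $K$ such that the power is at least $1-\alpha$ whenever $\Phi\ge KJ^{-2k\beta}$.

Suppose instead that $\Phi<KJ^{-2k\beta}$. Since $k\ge2$ and $J$ grows as a power of $n$, (C.3) gives $\omega_S^2\le2K^{1/k}(NJ)^{-2\beta}$ for large $n$. By (3), this is excluded when the constant $C$ in the theorem is large enough.

*The case $k=1$.* Here $T_w=\langle P_q\tilde f_1^{\,1},P_q\tilde f_1^{\,2}\rangle$. The mean of each factor is within $CJ^{-\beta}$ of $f_1$. Expanding the inner product and using Lemma 1 gives $\operatorname{Var}T_w\le C(J+\|f_1\|^2)$. With $z=N^\beta\omega_S$ and $N\ge J^{4\beta+1}$, it follows that
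$$|ET-z^2|\le z^2/2+CJ^{-2\beta},\qquad \operatorname{Var}T\le C(J^{-4\beta}+z^2J^{-2\beta}).$$
Chebyshev's inequality gives the level when $z=0$, and the power when $zJ^\beta$ is large enough. $\square$

The proofs of Theorems 2 and 3 share one construction. Divide $[0,1]$ into cells of length $\delta\ge b_n$. Fix a nonzero $\varphi\in C^\infty$ with compact support in $(0,1)$. On the cell starting at $u_0$, define the bump
$$\gamma\delta^\beta\varphi\{(u-u_0)/\delta\}.$$
For small $\gamma$, every sum of these bumps with coefficients in $\{-1,0,1\}$ satisfies the bounds defining $\mathcal H(\beta,L)$. All coefficient functions outside $S$ are set to zero.

**Proof of Theorem 2.** Take $1/\delta=\lceil n^{2k/(4k\beta+2k-1)}\rceil$. Then $\delta\ge b_n$ for large $n$, and $n\delta^{2\beta+1}\le\delta^{1/(2k)}$. On each cell, let $a_j$ be $\xi_j$ times the bump. The vector $\xi\in\{-1,0,1\}^k$ is drawn independently across cells from one of two priors.

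Under $\mu_0$, the set of zero coordinates of $\xi$ is uniform among sets of odd size. Under $\mu_1$, it is uniform among sets of even size. The remaining coordinates are independent fair signs.

Under $\mu_0$ we always have $\omega_S=0$. Under $\mu_1$, a cell has no zero coordinate with probability $2^{1-k}$. Hence $\omega_S\ge c\gamma\rho_{n,k}$ with probability tending to one.

Let $\nu$ be uniform on $\{-1,1\}$ and let $\nu_0$ be the point mass at zero. Then
$$\mu_1-\mu_0=2^{1-k}(\nu-\nu_0)^{\otimes k}.$$
This measure annihilates every monomial in which some exponent is zero or odd. In particular, it annihilates all polynomials of degree less than $2k$.

On one cell, let $v_\xi$ be the vector with entries $\mathbf x_i^\top\mathbf a(U_i)/\sigma$. It is linear in $\xi$, and (A3) gives $|v_\xi|^2\le C\gamma^2\delta^{1/(2k)}\le1$. Let $\ell_0,\ell_1$ be the likelihood ratios of the two mixtures with respect to pure noise. Symmetry and Jensen's inequality give $\ell_0\ge e^{-1/2}$. The chi-square divergence on the cell is therefore at most
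$$e^{1/2}E_{\mathbf 0}(\ell_1-\ell_0)^2=e^{1/2}\iint e^{v_\xi^\top v_{\xi'}}\,d(\mu_1-\mu_0)(\xi)\,d(\mu_1-\mu_0)(\xi')\le C\gamma^{4k}\delta.$$
The last step holds because the Taylor terms of order less than $2k$ integrate to zero.

Over all cells, the divergence is at most $\exp(C\gamma^{4k})-1$. For small $\gamma$, the total variation distance between the mixtures is thus at most $\alpha/2$, and the theorem follows. $\square$

**Proof of Corollary 1.** Let $\mathcal S$ be the family of minimal sets outside $\Delta$. For $z\in\mathbb R^p$, put $\tau(z)=\max_{S\in\mathcal S}\min_{j\in S}|z_j|$. Every vector in $V_\Delta$ has a zero coordinate in each $S\in\mathcal S$. Also, the set $\{j:|z_j|>\tau(z)\}$ contains no member of $\mathcal S$, so it belongs to $\Delta$. Therefore
$$\tau(z)\le\operatorname{dist}(z,V_\Delta)\le\sqrt p\,\tau(z).$$
The squared separation thus lies between $\max_{S\in\mathcal S}\omega_S^2$ and $p\sum_{S\in\mathcal S}\omega_S^2$.

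For the upper bound, run each $\psi_S$ at level $\alpha/|\mathcal S|$, reject if any of them rejects, and note that $\rho_{n,k}$ increases with $k$. For the lower bound, apply Theorem 2 to a largest $S\in\mathcal S$, with the other coefficients equal to zero. Its null functions satisfy $H_\Delta$, because all proper subsets of $S$ belong to $\Delta$. $\square$

**Proof of Theorem 3.** Take $1/\delta=\lceil(n\log n)^{1/(2\beta+1)}\rceil$ and fix $\pi\in(0,1/2)$. Make each cell active with probability $\pi$, independently. On an active cell, every $a_j$ with $j\in S$ equals the bump. On the other cells, $\mathbf a=0$. With probability tending to one, $\omega_S\ge c\gamma\sqrt\pi\,\delta^\beta\ge r_n$.

The standardized mean vector $v$ of an active cell satisfies $|v|^2\le C\gamma^2/\log n$. The log likelihood ratio for activity has law $N(\pm|v|^2/2,|v|^2)$, according to the state of the cell. There are at most $n$ cells. So, with probability tending to one, every log likelihood ratio is at most $|v|^2/2+2|v|\sqrt{\log n}$, which is below one for small $\gamma$.

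On this event, each cell has posterior probability at most $e\pi/(1-\pi)\le6\pi$ of being active. Hence $\hat u_n$ lies in an active cell with probability at most $6\pi+o(1)$ under the prior. The same bound holds for the infimum in the theorem. Now let $\pi\to0$. $\square$

**Proof of Theorem 4.** Put $\delta=n^{-2/(4s+1)}$ and $r=\gamma\delta^s$, so that $\delta\ge b_n$ for large $n$. Choose a nonnegative $\chi\in C^\infty$, supported in $(-1,1)$, with $\sum_{m\in\mathbb Z}\chi(u-m)=1$. Let the labels $\eta_m$ be independent and uniform on $\{1,2\}$. Define
$$a_j(u)=8r\sum_m\chi(u/\delta-m)\,1\{\eta_{m-1}=\eta_m=\eta_{m+1}=j\},\qquad j=1,2,$$
and let $a_j=a_j^0$ for $j>2$.

Two translates of $\chi$ overlap only if their indices differ by at most one, so $a_1a_2\equiv0$. Moreover $E\mathbf a=\mathbf a^0$, and $\mathbf a\in\mathcal H(s,L)$ for small $\gamma$.

Let $\mathbf a'$ be an independent copy of $\mathbf a$. One plus the chi-square divergence of the mixture from $P_{\mathbf a^0}$ equals $E\exp(\sum_mX_m)$, where
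$$X_m=\sigma^{-2}\sum_{i:\,m\delta\le U_i<(m+1)\delta}\{\mathbf x_i^\top(\mathbf a-\mathbf a^0)(U_i)\}\{\mathbf x_i^\top(\mathbf a'-\mathbf a^0)(U_i)\}.$$
Each $X_m$ is centered, and (A3) gives $|X_m|\le Cn\delta r^2$. It depends only on the labels with indices $m-1,\dots,m+2$ in the two copies. The $X_m$ within each residue class modulo four are therefore independent.

Hölder's inequality over the four classes and Hoeffding's lemma give
$$E\exp\Big(\sum_mX_m\Big)\le\exp\{C\delta^{-1}(n\delta r^2)^2\}=\exp(C\gamma^4).$$
For small $\gamma$, the total variation distance is at most $\alpha$. $\square$
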